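# Smoothed Polynomial Complexity of Semismooth Newton Methods for Convex Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi, Wu and Zhou proved that a semismooth Newton method for semi-infinite programming converges quadratically, provided that the number of attainers is known, five regularity conditions hold, and the starting point lies in a neighborhood of unspecified size. We show that for convex problems a small random perturbation of the data removes all three provisos. The problem is assumed to have $C^3$ data that are convex in the $n$ decision variables, a Slater point and a bounded feasible set. Its index set is a fixed subset of $\Re^m$, given by smooth constraints with linearly independent active gradients. We add a Gaussian linear term to the objective and a specified Gaussian $C^3$ field to the constraint, both of size $\sigma$. Except with probability $\delta$ plus a term exponentially small in $1/\sigma^2$, the unmodified method then converges Q-quadratically to the solution of the perturbed problem on a ball whose radius is inverse polynomial in $n$, $1/\sigma$, $1/\delta$ and a bound on the normalized data. The number of attainers and a point of this ball can be computed in polynomially many operations. Accuracy $\varepsilon$ costs $O(n\log\log(1/\varepsilon))$ further pointwise evaluations. Without the perturbation, every deterministic method needs at least of the order of $\varepsilon^{-m/3}$ evaluations in the worst case.

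**Key words:** Semi-infinite programming, semismooth Newton method, quadratic convergence, smoothed analysis

## 1. Introduction

We study the semi-infinite programming (SIP) problem

$$\min\{f(x):x\in X\},\qquad X=\{x\in\Re^n: g(x,v)\le 0\ \ \forall v\in V\},\tag{1}$$

where $V=\{v\in\Re^m:c(v)\le0\}$ is nonempty and compact and $c:\Re^m\to\Re^q$. The **attainers** of $x\in X$ are the points $v\in V$ with $g(x,v)=0$. Suppose that $f$ and $g$ are smooth and convex in $x$, and that a Slater point exists. Then $x\in X$ solves (1) if and only if

$$\nabla f(x)+\sum_{i=1}^p u_i\nabla_xg(x,v^i)=0\tag{2}$$

for some $p\le n$ attainers $v^i$ and numbers $u_i>0$; see [7].

Qi, Wu and Zhou [11] wrote (2), together with the optimality conditions for the $v^i$, as a system of semismooth equations (SE). Their Theorem 3 gives local Q-quadratic convergence of the generalized Newton method for $C^3$ data, under regularity conditions (A1)–(A5). Each iteration needs one linear system and no maximization over $V$. However, $p$ must be supplied, the conditions concern the unknown solution, and the region of convergence is not estimated. Their damped methods converge to a solution of the SE system if an accumulation point satisfies (A1)–(A5), but that solution need not be feasible for (1). They leave the determination of $p$ open.

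Later work changed the local hypotheses or the method. Stein and Tezel allowed strict complementarity to fail in the upper level [15] or in the lower level [16]. Smoothing Newton methods were given in [8] and, under a local error bound, in [9]. Seidel and Küfer [12] obtained quadratic convergence of an adaptive discretization under the Reduction Ansatz and strong stability, using global lower level solutions. Related local rates are known for total variation minimization [5] and for lower-$C^2$ functions [6].

These rates depend on regularity constants at the solution, which bounds on the data do not control. The same is true of the classical two-phase methods [7], which pass from a grid to Newton's method. Regularity of local minimizers is generic [18], but this is a qualitative statement. Grid methods alone have error bounds that are powers of the mesh size [17].

We improve the theorem of [11] in a quantitative and global direction, using the smoothed analysis of Spielman and Teng [14]. Fix a smooth index set with linearly independent active gradients. Take any convex problem with a Slater point and a bounded feasible set, whose normalized data are bounded by $L$ in $C^3$. No concavity in $v$ is required. Apply the Gaussian perturbation of size $\sigma$ defined in Section 2, and put $\Theta=nL/(\sigma\delta)$. With probability at least $1-\delta-C\exp(-1/(C\sigma^2))$, the following statements hold for the perturbed problem.

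- The Newton method of [11] converges Q-quadratically on a ball of radius $\Theta^{-C}$ around the true solution (Theorem 3).
- The exact value of $p$ and a point of that ball can be found with $\Theta^C$ evaluations and arithmetic operations. Then $O(\log\log(1/\varepsilon))$ Newton steps give accuracy $\varepsilon$ (Theorem 4).

Here $C$ depends only on the index set, and not on $n$. To our knowledge, no polynomial bound of either kind was known for SIP. The closest result is the smoothed analysis of termination in linear programming [13]. It perturbs finitely many constraints independently. In (1), neighboring constraints remain almost identical after the perturbation, and the main difficulty is to show that attainers do not cluster.

Section 2 gives the SE system and the perturbation. Section 3 estimates the radius of convergence, and Section 4 constructs the starting point. Section 5 contains an example and a lower bound. Section 6 concludes the paper.

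We use the following notation. Vectors carry the Euclidean norm, derivatives carry the operator norm, and $B(v,r)$ is a closed ball. The letter $C$ denotes positive constants that depend only on $m$ and $c$ and may change from line to line. "Small" means smaller than such a constant. An *$r$-grid* is a cubic lattice in $\Re^m$ with covering radius $r$. An *evaluation* returns $f$, $g$, $c$ and their first two derivatives at one point $(x,v)$. Operations are counted in exact real arithmetic.

## 2. The SE Reformulation and the Perturbed Problem

Let $\phi(a,b)$ be $\min\{a,b\}$ or $\sqrt{a^2+b^2}-a-b$. The system $H(z)=0$ of [11], in the unknown $z=(x,u,v^1,\dots,v^p,w^1,\dots,w^p)$, is

$$
\begin{aligned}
&\nabla f(x)+\sum_{i=1}^p u_i\nabla_xg(x,v^i)=0, &&\phi(u_i,-g(x,v^i))=0,\\
&u_i\nabla_vg(x,v^i)-\sum_{j=1}^q w^i_j\nabla c_j(v^i)=0, &&\phi(w^i_j,-c_j(v^i))=0,
\end{aligned}\tag{3}
$$

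for $i=1,\dots,p$ and $j=1,\dots,q$. The Newton method is

$$z^{k+1}=z^k-W_k^{-1}H(z^k),\qquad W_k\in\partial H(z^k).\tag{4}$$

All results below hold for both choices of $\phi$.

We make the following assumptions on the index set and on the nominal data $f_0,g_0$.

**(C1).** $V\subset(0,1)^m$, $c$ is $C^\infty$, and the gradients of the active $c_j$ are linearly independent at every point of $V$.

**(C2).** $f_0$ and $g_0$ are $C^3$ and convex in $x$. Their derivatives of orders $0$ to $3$ are bounded by $L$ on $B(0,2)\times[0,1]^m$.

**(C3).** $g_0(0,v)\le-3$ for $v\in V$, and $\max_{v\in V}g_0(x,v)\ge3$ for $\|x\|=1$.

Any convex problem with a Slater point and a bounded feasible set satisfies (C3) after translation and scaling. Its solutions and attainers may be nonisolated and arbitrarily degenerate.

For $0<\sigma\le1$, the **perturbed problem** is (1) with

$$f(x)=f_0(x)+b^Tx,\qquad g(x,v)=g_0(x,v)+\xi(v).$$

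Here $b$ is normal with mean zero and covariance $(\sigma^2/n)I_n$, and

$$\xi(v)=\sigma\sum_{\alpha\in\mathbb Z^m}a_\alpha Z_\alpha\,(\cos\alpha^Tv+\sin\alpha^Tv),\qquad a_\alpha=\frac{(2+\|\alpha\|)^{-3-m/2}}{\log^2(2+\|\alpha\|)}.\tag{5}$$

The $Z_\alpha$ are standard normal, and independent of each other and of $b$.

The weights give $\xi$ the same smoothness as the data. Indeed, consider the terms with $2^j\le2+\|\alpha\|<2^{j+1}$. The derivatives of their sum up to order three have pointwise variance $O(\sigma^2j^{-4})$. By Bernstein's inequality, their suprema are controlled by their values at $O(2^{jm})$ points, and so have expectation $O(\sigma j^{-3/2})$. Thus (5) converges in $C^3$ almost surely, and $E\|\xi\|_{C^3}\le C\sigma$.

Write $\omega=(b,\xi)$ and define

$$\Omega_0=\{\|b\|\le1,\ \|\xi\|_{C^3}\le1\},\qquad \Omega_1=\{\|b\|\le1,\ \|\xi\|_\infty\le2\}.$$

Fernique's theorem [2] and the bound $E\exp(\|b\|^2/(4\sigma^2))\le\sqrt2$ give

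$$\Pr(\Omega_0)\ge1-C\exp(-1/(C\sigma^2)).\tag{6}$$

We need two more facts about $\xi$. For a smooth $2\pi$-periodic function $\eta$ with coefficients $\hat\eta_\alpha$ in the orthonormal basis used in (5), put

$$\|\eta\|_*^2=\sum_\alpha \hat\eta_\alpha^2/(\sigma a_\alpha)^2.$$

This is the Cameron–Martin norm. The Cauchy–Schwarz inequality gives $\|\eta\|_\infty\le C\|\eta\|_*$.

**(G1).** If $\eta_1,\dots,\eta_N$ are linearly independent, then $\xi=\xi^\perp+\sum_jt_j\eta_j$, where $t$ is independent of $(b,\xi^\perp)$ and has density at most $\prod_j\|\eta_j\|_*$. For $N=1$, the variable $t_1\|\eta_1\|_*$ is standard normal.

This is the orthogonal decomposition of a Gaussian measure [2]. The covariance of $t$ is the inverse of the Gram matrix of the $\eta_j$, so the density bound follows from Hadamard's inequality.

**(G2).** Let $D$ be small. Suppose that $\eta$ is supported in a ball of radius $CD$ in $(0,1)^m$, and that its derivatives of each order $l\le m+4$ are bounded by $CD^{-l}$. Then its periodic extension satisfies
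$$\|\eta\|_*\le C\sigma^{-1}D^{-3}\log^2(1/D).$$

To see this, integrate by parts to get $|\hat\eta_\alpha|\le CD^m(1+D\|\alpha\|)^{-m-4}$, and sum over $\alpha$.

We fix a smooth function $\chi:\Re^m\to[0,1]$ that equals $1$ on $B(0,1/2)$ and vanishes outside $B(0,1)$.

## 3. The Radius of Quadratic Convergence

Let $z^*=(x^*,u,v^1,\dots,v^p,w^1,\dots,w^p)$ solve (3), where $p=0$ is allowed. We call $z^*$ **$\kappa$-regular** if the following conditions hold.

**(B1).** $\kappa\le u_i\le1/\kappa$ for all $i$.

**(B2).** $\|\sum_i\nu_i\nabla_xg(x^*,v^i)\|\ge\kappa\|\nu\|$ for all $\nu\in\Re^p$.

**(B3).** $w^i_j-c_j(v^i)\ge\kappa$ for all $i,j$.

**(B4).** $g(x^*,v)\le-\kappa\min\{1,\|v-v^1\|^2,\dots,\|v-v^p\|^2\}$ for all $v\in V$.

**(B5).** $f(x)\ge f(x^*)+\kappa\|x-x^*\|^2$ for all $x\in X$ near $x^*$.

By (B4), $x^*$ is feasible and $v^1,\dots,v^p$ are all its attainers.

REMARK 1. Conditions (B1)–(B3) quantify (A1), (A2) and (A4) of [11], and (A3) is part of (C1). Condition (A5) has to be replaced. It makes the Hessian of $u_ig(x^*,\cdot)-\sum_jw^i_jc_j$ positive definite on the tangent space of the constraints active at $v^i$. At a maximizer this Hessian is negative semidefinite there. So at a feasible solution (A5) can hold only if every $v^i$ is a vertex of $V$.

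The qualitative content of the first theorem is known [7, 15]. We need the dependence on $\kappa$. Convexity is not used.

THEOREM 1. *Let (C1) hold, let $0<\kappa\le\min\{1/2,1/n\}$, and let $z^*$ be $\kappa$-regular. Suppose that $f$ and $g$ are $C^3$, with derivatives up to order three bounded by $1/\kappa$ on $B(x^*,1)\times[0,1]^m$. There is a constant $C$ such that, if $\|z^0-z^*\|\le\kappa^C/2$, then (4) is well defined and*
$$\|z^{k+1}-z^*\|\le\kappa^{-C}\|z^k-z^*\|^2\quad\text{for all }k\ge0.$$

*Proof.* At $z^*$, each argument pair of $\phi$ has one entry zero and the other at least $\kappa$. Also $p\le n$ by (B2). Hence on a ball of radius $\kappa^C$ the map $H$ is differentiable, and $H'$ is Lipschitz with constant $\kappa^{-C}$. By the usual Newton estimate, it suffices to show that $\|H'(z^*)^{-1}\|\le\kappa^{-C}$.

We use an elementary fact. Let $M$ be symmetric and $\|M\|,\|A\|\le\kappa^{-C}$. Suppose that $\|A\nu\|\ge\kappa^C\|\nu\|$ for all $\nu$, and that $M$ is definite with modulus $\kappa^C$ on $\ker A^T$. Then the inverse of

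$$\begin{pmatrix}M&A\\A^T&0\end{pmatrix}\tag{7}$$

has norm at most $\kappa^{-C}$, with a larger $C$. This follows by solving successively for the component in the range of $A$, the component in $\ker A^T$, and the multiplier.

Up to the signs of its rows, $H'(z^*)$ is the Jacobian of a smooth system. In this system the second equation of (3) is replaced by $g(x,v^i)=0$. The fourth is replaced by $c_j(v^i)=0$ for active $j$, and by $w^i_j=0$ for inactive $j$.

By (B2) the $v^i$ are distinct. By (B4), $v^i$ locally maximizes $g(x^*,\cdot)+\kappa\|\cdot-v^i\|^2$ on $V$. So the Hessian in Remark 1 is at most $-2\kappa u_iI$ on the tangent space. By (C1) and the fact about (7), the Jacobian of the last two equations with respect to $(v^i,w^i)$ has an inverse of norm at most $\kappa^{-C}$.

These equations therefore define the local maximizers $v^i(x)$, which do not depend on $u$. Put $\varphi_i(x)=g(x,v^i(x))$. Then $\nabla\varphi_i(x)=\nabla_xg(x,v^i(x))$ and $\|\nabla^2\varphi_i(x^*)\|\le\kappa^{-C}$. By (B4), $X$ is described near $x^*$ by the inequalities $\varphi_i\le0$.

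The Schur complement left after eliminating all $(v^i,w^i)$ is (7) with

$$M=\nabla^2f(x^*)+\sum_iu_i\nabla^2\varphi_i(x^*),\qquad A=[\nabla\varphi_1(x^*),\dots,\nabla\varphi_p(x^*)].$$

By (B5) and the second order necessary condition for $f-\kappa\|\cdot-x^*\|^2$, we have $M\succeq2\kappa I$ on $\ker A^T$. Together with (B2), this bounds the inverse of the Schur complement, and hence that of $H'(z^*)$. ∎

We now turn to the perturbed problem. For the rest of this section and in Section 4, assume (C1)–(C3), fix $\delta\in(0,1)$, and put

$$\Theta=nL/(\sigma\delta)\ge3.$$

We write $A\lesssim A'$ if $A\le\Theta^CA'$. The symbol $O(A')$ in the proofs denotes a quantity of modulus $\lesssim A'$.

Let $\omega\in\Omega_1$. Then $g(0,\cdot)\le-1$ on $V$, and $X$ lies in the open unit ball. Convexity gives, for $\lambda\ge0$,

$$g(y,\cdot)\le\lambda\ \text{ on }V\quad\Longrightarrow\quad y/(1+\lambda)\in X.\tag{8}$$

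Choose a solution $x$ and a measure $\mu=\sum_iu_i\delta_{v^i}$ satisfying (2), with at most $n$ atoms. Put

$$h=f(x),\qquad S=\operatorname{supp}\mu,\qquad s(v)=-g(x,v).$$

Thus $s\ge0$ on $V$ and $s=0$ on $S$. By (2) and convexity,

$$f(y)+\int g(y,\cdot)\,d\mu\ge h\quad\text{for all }y.\tag{9}$$

Taking $y=0$ gives $\mu(V)\le2L$. If zero weights are allowed, the admissible tuples $(x,u,v^1,\dots,v^n)$ form a nonempty compact set that depends on $\omega$ with closed graph. We may therefore take the choice to be Borel measurable. Primes will mark the objects belonging to a second outcome $\omega'$.

Put $\gamma=\sigma\delta/(12n)$. Let $G$ be the set of $\omega\in\Omega_0$ for which

$$f(y)\ge h+\gamma\|y-x\|^2\quad\text{for all }y\in X.\tag{10}$$

The first lemma uses the sliding paraboloid argument of Alexandrov, Bakelman and Pucci; see [4].

LEMMA 1. $\Pr(\Omega_0\setminus G)\le\delta/2$.

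*Proof.* Fix $\xi$ with $\|\xi\|_{C^3}\le1$. Let $\Gamma$ be the closed set of all $b\in\Re^n$ for which (10) holds at a minimizer $x(b)$. On $\Gamma$ define $\Psi(b)=b+2\gamma x(b)$.

Adding (10) for $b$ and $b'$ gives
$$(b-b')^T(x(b')-x(b))\ge2\gamma\|x(b')-x(b)\|^2.$$
It follows that $\Psi$ is nonexpansive. It is also onto $\Re^n$. Indeed, if $x$ minimizes $f_0(y)+a^Ty-\gamma\|y\|^2$ over $X$, then $b=a-2\gamma x$ lies in $\Gamma$ and $\Psi(b)=a$.

Let $\pi$ be the density of $b$, and put $Y=\|b\|/\sigma$ and $\lambda=2\gamma n/\sigma=\delta/6$. Since $\|\Psi(b)-b\|\le2\gamma$, we have $\pi(\Psi(b))\le\pi(b)\exp(\lambda Y)$. By the area formula,

$$1\le\int_\Gamma\pi(\Psi(b))\,db\le\Pr(\Gamma)+E[\exp(\lambda Y)-1]\le\Pr(\Gamma)+\lambda\,E[\exp Y-1].$$

Finally $E\exp Y\le E\exp(1+Y^2/4)<4$. ∎

LEMMA 2. *Let $\omega=(b,\xi)$ and $\omega'=(b,\xi+\eta)$ lie in $\Omega_1$.*

*(a) We have $h'\ge h+\int\eta\,d\mu$ and $\int\eta\,d\mu'\ge\int\eta\,d\mu$.*

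*(b) If $\omega'\in G$, then $s'=s-\eta+\Delta$, where*
$$\|\Delta\|_{C^2([0,1]^m)}^2\lesssim\max_V\eta^++\int\eta^-\,d\mu.$$

*Proof.* Since $g(x',\cdot)+\eta\le0$ on $V$, (9) at $y=x'$ gives the first inequality in (a). Adding the same inequality with $\omega$ and $\omega'$ exchanged gives the second.

Let $\lambda=\max_V\eta^+\le4$. By (8), $\tilde x=x/(1+\lambda)$ is feasible for $\omega'$, and $\|\tilde x-x\|\le\lambda$. By (10) and (a),

$$\gamma\|\tilde x-x'\|^2\le f(\tilde x)-h'\le2L\lambda+\int\eta^-\,d\mu.$$

This bounds $\|x-x'\|^2$. By (C2), $\Delta=g_0(x,\cdot)-g_0(x',\cdot)$ has $C^2$ norm $\lesssim\|x-x'\|$. ∎

The next two lemmas are local. By (C1), $V$ is covered by finitely many compact sets $K$, each contained in a smooth coordinate chart inside $(0,1)^m$ of the following kind. The coordinates $v_j$, for $j$ in some set $J$, are the negatives of some of the constraint functions. The other constraint functions are negative and bounded away from zero. So in the chart
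$$V=\{v:v_j\ge0,\ j\in J\}.$$
We may assume that the coordinate changes and their inverses have bounded derivatives of each order. Then (G2) and Lemma 2 remain valid in these coordinates. In Lemmas 3 and 4 we fix one chart, and take balls, grids and derivatives in it.

Put

$$\beta=\frac1{4m+8},\qquad N=20m+24.$$

We first bound the number of attainers at comparable small distances, independently of $n$. The point is that on a small ball the response $\Delta$ of the solution is nearly affine, and so has essentially $m+1$ degrees of freedom.

LEMMA 3. *Let $d$ be small. Consider the event that $\omega\in G$ and that some ball of radius $d^{1-\beta}$ centered in $K$ contains $N$ points of $S$ with mutual distances at least $d$. Its probability is $\lesssim d$.*

*Proof.* Replace the $N$ points by nearest points $y^1,\dots,y^N$ of a $(d/10)$-grid. The number of tuples that can arise is $\lesssim d^{-m-\beta mN}$. Fix one, and put

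$$B_j=V\cap B(y^j,d/10),\qquad \eta_j(v)=\chi(5(v-y^j)/d).$$

The $\eta_j$ have disjoint supports, and $\eta_j=1$ on $B_j$. We estimate the probability that $\omega\in G$ and $\min_{B_j}s=0$ for all $j$.

Use (G1) and condition on $(b,\xi^\perp)$. Fix one value $t$ for which the event occurs, and let $t'$ be any other. The function $\eta=\sum_j(t_j'-t_j)\eta_j$ has $C^3$ norm at most $C$, because both outcomes lie in $\Omega_0$. It vanishes with all derivatives on the boundary of each $B(y^j,d/5)$. Taylor's formula gives $\|\eta\|_\infty\le Cd^3$.

By Lemma 2(b), $\|\Delta\|_{C^2}\lesssim d^{3/2}$. Put $\lambda=d^{7/2-2\beta}$. On a ball of radius $2d^{1-\beta}$ containing all $B_j$, we then have $\Delta=\ell+O(\lambda)$, where $\ell$ is affine with coefficients $O(1)$. Since $\min_{B_j}s'=0$,

$$t'_j-t_j=\min_{B_j}(s+\ell)+O(\lambda),\qquad j=1,\dots,N.$$

Here $s$ is fixed, and the possible $\ell$ have a $\lambda$-net of size $\lesssim\lambda^{-m-1}\le d^{-4m-4}$. So the possible $t'$ form a set of measure $\lesssim d^{-4m-4}\lambda^N$. By (G1) and (G2), the density is $\lesssim(d^{-3}\log^2(1/d))^N$.

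Summing over the tuples gives a probability

$$\lesssim d^{\,N(1/2-(m+2)\beta)-5m-4}\log^{2N}(1/d)=d^2\log^{2N}(1/d)\lesssim d.\qquad∎$$

Next we treat isolated clusters. We measure degeneracy by a functional $\Phi$, paired with a function $\psi\ge0$ on $V$. There are two types.

- *Type 1.* For a nonempty set $F\subset\{1,\dots,m\}$, let $\Phi(s,v)$ be the least eigenvalue of $(\partial_i\partial_js(v))_{i,j\in F}$, and let $\psi=0$.
- *Type 2.* For $j\in J$, let $\Phi(s,v)=\partial_js(v)$ and $\psi(v)=v_j$.

A plain union bound over the location of the cluster would be too weak. We avoid it by means of the monotonicity in Lemma 2(a).

LEMMA 4. *Fix a pair $(\Phi,\psi)$ of type $\iota\in\{1,2\}$. Let $D$ be small and $0<R\le D/2$. Let $\mathcal E$ be the event that $\omega\in G$ and that some $v\in S\cap K$ has the following properties:*

*(i) $|\Phi(s,v)|\le R$;*

*(ii) every $\bar v\in S\cap B(v,2D)$ satisfies $\|\bar v-v\|\le R$ and $\psi(\bar v)\le R^2$.*

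*Then $\Pr(\mathcal E)\lesssim RD^{-\iota}\log^3(1/R)$.*

*Proof.* For a point $y$ of an $R$-grid, let $\mathcal E_y$ be the event that $\mathcal E$ occurs with $v\in B(y,R)$. At most $CR^{-m}$ points $y$ matter, and they satisfy $|\psi(y)|\le2R$. Let $\mathcal A_y$ be the event that $\omega\in\Omega_1$ and $S$ meets $B(y,3R)$. Since $S$ has at most $n$ points,

$$\sum_y\Pr(\mathcal A_y)\le Cn.\tag{11}$$

Fix $y$, put $T=\log(1/R)$, and define

$$\eta(v)=\chi((v-y)/D)\,\bigl(6R^2-\psi(v)-\|v-y\|^2\bigr).$$

Applying (G2) to $D^{\iota-3}\eta$ gives $\|\eta\|_*\lesssim D^{-\iota}T^2$. On $V$ we have $\eta\le6R^2$, and $\eta$ is positive only inside $B(y,3R)$. If $\omega\in\mathcal E_y$, then (ii) gives

$$\eta\ge0\ \text{ on }S,\qquad\int\eta\,d\mu>0.\tag{12}$$

Let $\omega\in\mathcal E_y$ and $\omega'=(b,\xi+\tau\eta)$ with $\tau>0$. We make two observations.

First, if $\omega'\in\Omega_1$, then $\omega'\in\mathcal A_y$. Indeed, $\int\eta\,d\mu'>0$ by (12) and Lemma 2(a).

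Second, if $\omega'\in\mathcal E_y$, then $\tau\lesssim R$. To see this, note that $s$ and $s'$ have $C^3$ norm $\lesssim1$. So (i) gives $\Phi(s,y)=O(R)$ and $\Phi(s',y)=O(R)$. By (12) and Lemma 2(b), $s'=s-\tau\eta+\Delta$ with $\|\Delta\|_{C^2}\lesssim R\sqrt\tau$. At $y$ the Hessian of $-\eta$ is $2I$, and for type 2 we have $\partial_j(-\eta)(y)=1$. Hence

$$\Phi(s',y)\ge\Phi(s,y)+\tau-O(R\sqrt\tau),$$

which gives $\tau\lesssim R$.

Now use (G1) for the direction $\eta$, condition on $(b,\xi^\perp)$, and parametrize the resulting line by a standard normal variable. By the second observation, the section of $\mathcal E_y$ has diameter at most $\lambda=\Theta^CRD^{-\iota}T^2$. We may assume that $\lambda T\le1$, since otherwise the lemma is trivial.

If the section misses $[-T,T]$, its probability is at most $2\exp(-T^2/2)$. Suppose instead that it contains some $t_0\in[-T,T]$. The segment $[t_0,t_0+1/T]$ stays in $\Omega_1$, because $\|\eta\|_\infty\le C\|\eta\|_*$ and $T$ is large. By the first observation it lies in $\mathcal A_y$. The normal density varies by a bounded factor on $[t_0-1/T,t_0+1/T]$. So the conditional probability of $\mathcal E_y$ is at most $C\lambda T$ times that of $\mathcal A_y$.

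Integrating, we obtain

$$\Pr(\mathcal E_y)\le C\lambda T\,\Pr(\mathcal A_y)+2\exp(-T^2/2).$$

Sum over $y$, and use (11) and $R^{-m}\exp(-T^2/2)\le CR$. ∎

The last lemma concerns the upper level and uses the original coordinates. Its one-parameter arguments follow the pattern of the gap estimates in [1, 13].

LEMMA 5. *Let $\rho$ be small and $\theta,\lambda\in(0,1/4)$.*

*(a) Consider the event that $\omega\in G$ and that some $v\in V$ has $s(v)\le\theta$ and $\mu(B(v,3\rho))\le\theta$. Its probability is $\lesssim\theta\rho^{-m-4}$.*

*(b) Consider the event that $\omega\in\Omega_0$, that the atoms of $\mu$ are more than $3\rho$ apart and have masses at least $\theta$, and that $\|\sum_i\nu_i\nabla_xg(x,v^i)\|\le\lambda$ for some $\nu$ with $\max_i|\nu_i|=1$. Its probability is $\lesssim\lambda\theta^{-1}\rho^{-m-4}$.*

*Proof.* At most $C\rho^{-m}$ points $y$ of a $\rho$-grid lie within $\rho$ of $V$. For each of them put $\eta(v)=\chi((v-y)/(2\rho))$. By (G2), $\|\eta\|_*\lesssim\rho^{-4}$.

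(a) The event implies that, for some $y$,

$$\omega\in G,\qquad\min_{V\cap B(y,\rho)}s\le\theta,\qquad\int\eta\,d\mu\le\theta.$$

Suppose that both $\omega$ and $\omega'=(b,\xi-\tau\eta)$, with $\tau>0$, have these properties. By Lemma 2(b), $s'\ge\tau-O(\sqrt{\tau\theta})$ on $V\cap B(y,\rho)$. Hence $\tau\lesssim\theta$. Apply (G1) and sum over $y$.

(b) After renumbering and a change of sign, $\nu_1=1$. Choose $y$ within $\rho$ of $v^1$. Then $\eta(v^1)=1$, and $\eta$ vanishes at the other atoms.

The measures $\mu_\pm=\sum_i(u_i\pm\theta\nu_i)\delta_{v^i}$ are nonnegative. The convex functions $f+\int g(\cdot,v)\,d\mu_\pm(v)$ have value $h$ at $x$, and gradient of norm at most $\theta\lambda$ there. So they are at least $h-2\theta\lambda$ on the unit ball.

Let $h(\tau)$ be the optimal value for $(b,\xi+\tau\eta)$, where $|\tau|\le1$. As in Lemma 2(a), we get $h(\tau)\ge h-2\theta\lambda+\tau(u_1\pm\theta)$ for both signs. With $\tau=4\lambda$ this yields

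$$h(\tau)+h(-\tau)-2h(0)\ge\theta\tau.\tag{13}$$

Consider a line in direction $\eta$. By Lemma 2(a), the optimal value is convex on the part of the line in $\Omega_1$, with slopes in $[0,2L]$. Extend it to the whole line with the same properties. Its second difference with step $\tau$ is nonnegative and has integral at most $2L\tau^2$. So (13) holds on a set of length at most $2L\tau/\theta$. Apply (G1) and sum over $y$. ∎

THEOREM 2. *Let (C1)–(C3) hold. There are a constant $C$ and an event $\Omega_\delta\subset\Omega_0$, with $\Pr(\Omega_0\setminus\Omega_\delta)\le\delta$, on which the following holds. The perturbed problem has a unique solution $x^*$, which satisfies (10) and is the first component of a $\Theta^{-C}$-regular solution $z^*$ of (3).*

*Proof.* We start from $G$ and remove four events, each of probability at most $\delta/8$. Lemma 1 then gives the probability bound. The scales below are chosen successively, each as a fixed negative power of $\Theta$. This is possible because $\delta\ge1/\Theta$.

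*Step 1. Curvature at the attainers.* Fix a chart and a functional $\Phi$ of type 1. Suppose that some $v\in S\cap K$ has $|\Phi(s,v)|\le d$, where $d$ is small. Put $R_l=d^{1-l\beta/(2N)}$ and consider the annuli

$$R_l<\|\bar v-v\|\le R_{l+1},\qquad l=0,\dots,2N-1.$$

If all of them meet $S$, take one point of $S$ from each annulus with even $l$. These $N$ points lie in $B(v,d^{1-\beta})$ and are at least $d$ apart, so the event of Lemma 3 occurs. If the annulus with index $l$ misses $S$, then the event of Lemma 4 occurs with $R=R_l$ and $D=R_{l+1}/2$.

The total probability, over all charts and all $\Phi$ of type 1, is thus $\lesssim d^{\beta/(2N)}\log^3(1/d)$. Choose $d$ so that it is at most $\delta/8$, and remove this event.

Let $v\in S\cap K$. Put $I=\{j\in J:v_j=0\}$, and let $F$ be the set of all remaining coordinates. Since $v$ minimizes $s$ on $V$, we have $\partial_js(v)=0$ for $j\in F$ and $\partial_js(v)\ge0$ for $j\in I$. The Hessian in the coordinates $F$ is positive semidefinite, and so now

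$$(\partial_i\partial_js(v))_{i,j\in F}\succeq d\cdot\mathrm{Id}.\tag{14}$$

By Taylor's formula, distinct points of $S$ with the same active constraints are at distance $\gtrsim1$.

*Step 2. Lower level strict complementarity.* By Step 1, if $r_0$ is a sufficiently high power of $1/\Theta$, each ball of radius $r_0$ centered in $K$ contains at most $2^m$ points of $S$. Put $r_{l+1}=r_l^8$ and $r=r_{2^m}$.

Suppose that some $v\in S\cap K$ and $j\in J$ satisfy $v_j\le r$ and $\partial_js(v)\le r$. One of the $2^m$ annuli $r_{l+1}<\|\bar v-v\|\le r_l$, $0\le l<2^m$, misses $S$. Every $\bar v\in S\cap B(v,r_l)$ then satisfies $\|\bar v-v\|\le r_l^8$ and $\bar v_j\le2r_l^8\le r_l^6$. So the event of Lemma 4 occurs for type 2, with $R=r_l^3$ and $D=r_l/2$.

The total probability is $\lesssim\sum_l r_l\log^3(1/r_l)\lesssim r_0^{1/2}$. Choose $r_0$ so that it is at most $\delta/8$, and remove this event. Then, for all $v\in S\cap K$,

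$$\partial_js(v)>r\quad(j\in I),\qquad v_j>r\quad(j\in J\setminus I).\tag{15}$$

For $y\in V$ near $v$, (14) and (15) give

$$s(y)\ge r\|y_I\|+\frac d2\|y_F-v_F\|^2-O\bigl(\|y_I\|\,\|y-v\|+\|y-v\|^3\bigr).$$

Returning to the original coordinates, we find a small $\rho\gtrsim1$ such that

$$s(y)\gtrsim\|y-v\|^2\quad\text{for }v\in S,\ y\in V\cap B(v,3\rho).\tag{16}$$

In particular, the points of $S$ are more than $3\rho$ apart.

*Step 3. Upper level strict complementarity.* Choose $\theta$ so that the event of Lemma 5(a) has probability at most $\delta/8$, and remove it. Now every $y\in V$ with $s(y)\le\theta$ has $\mu(B(y,3\rho))>\theta$.

Taking $y=v^i$ gives $u_i>\theta$. Since $\mu(V)\le2L$, this proves (B1). Moreover $s>\theta$ on $V$ outside the balls $B(v^i,3\rho)$. Together with (16), this proves (B4), also when $S$ is empty.

Each $v^i$ maximizes $g(x,\cdot)$ on $V$, so by (C1) there are unique $w^i$ completing a solution of (3). In a chart, the multiplier of the active constraint $-v_j\le0$ is $u_i\partial_js(v^i)$. Hence (15) gives (B3).

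*Step 4. Linear independence.* Choose $\lambda$ so that the event of Lemma 5(b) has probability at most $\delta/8$, and remove it. Then (B2) holds with constant $\lambda/\sqrt n$.

Finally, (10) gives (B5) and uniqueness. All constants obtained are $\gtrsim1$. ∎

Theorems 1 and 2, together with (6), give the main result.

THEOREM 3. *Let (C1)–(C3) hold, let $0<\sigma\le1$ and $0<\delta<1$, and put $\Theta=nL/(\sigma\delta)$. There is a constant $C$, depending only on $m$ and $c$, such that the event $\Omega_\delta$ has probability at least $1-\delta-C\exp(-1/(C\sigma^2))$ and the following holds on it. The perturbed problem has a unique solution, with $p\le n$ attainers. Let $z^*$ be the corresponding solution of (3). If $\|z^0-z^*\|\le\Theta^{-C}/2$, then (4) is well defined and*

$$\|z^{k+1}-z^*\|\le\Theta^C\|z^k-z^*\|^2,\qquad\|z^k-z^*\|\le2^{-2^k}\qquad(k\ge0).\tag{17}$$

## 4. Determining the Attainers and a Starting Point

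The following algorithm has the classical two-phase form [7]. Theorem 2 allows its mesh size to be fixed in advance, independently of the required accuracy.

ALGORITHM 1. (Two-Phase Semismooth Newton Method).

**Step 1.** Given $\lambda\in(0,1)$, let $V_\lambda=V\cap(\lambda\mathbb Z)^m$. Use the ellipsoid method to find a point $x^0$ that minimizes
$$P_\lambda(x)=f(x)+3L\max\Bigl\{0,\max_{v\in V_\lambda}g(x,v)\Bigr\}$$
over $B(0,1)$, up to an error $\lambda$ in value.

**Step 2.** Among the points $v\in V_\lambda$ with $g(x^0,v)\ge-\lambda^{1/3}$, choose greedily a maximal family $\hat v^1,\dots,\hat v^p$ with mutual distances greater than $\lambda^{1/7}$. This defines $p$.

**Step 3.** Let $\hat u$ be the least squares solution of (2) at $(x^0,\hat v)$. Put $I_i=\{j:c_j(\hat v^i)\ge-\lambda^{1/7}\}$. Let $\hat w^i$ be the least squares solution, supported in $I_i$, of
$$\sum_jw_j\nabla c_j(\hat v^i)=\hat u_i\nabla_vg(x^0,\hat v^i).$$

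**Step 4.** Run (4) from $z^0=(x^0,\hat u,\hat v,\hat w)$.

THEOREM 4. *Under the assumptions of Theorem 3, there is a constant $C_0$, depending only on $m$ and $c$, with the following property. On $\Omega_\delta$, Algorithm 1 with $\lambda=\Theta^{-C_0}$ finds the exact number of attainers, and its iterates satisfy (17) for a suitable ordering of the attainers. For $0<\varepsilon<1/4$, it reaches $\|z^k-z^*\|\le\varepsilon$ with at most*

$$\Theta^C+Cn\log\log(1/\varepsilon)\ \text{ evaluations}\quad\text{and}\quad\Theta^C+Cn^3\log\log(1/\varepsilon)\ \text{ operations}.$$

*The point $x^k/(1+L\varepsilon)$ is then feasible for the perturbed problem.*

*Proof.* The constants hidden in $\lesssim$ below do not depend on $C_0$, which is taken large at the end.

By the form of $V$ in the charts, every point of $V$ is within $C\lambda$ of $V_\lambda$. Define $P$ as $P_\lambda$ with $V$ in place of $V_\lambda$. Then $|P-P_\lambda|\lesssim\lambda$ on the unit ball, so $P(x^0)-f(x^*)\lesssim\lambda$.

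Let $a=\max\{0,\max_Vg(x^0,\cdot)\}$ and $\tilde x=x^0/(1+a)$. Then $\|\tilde x-x^0\|\le a$. Since $f$ is $2L$-Lipschitz on the unit ball, (8) and (10) give

$$P(x^0)-f(x^*)\ge\gamma\|\tilde x-x^*\|^2+La.$$

Therefore $\|x^0-x^*\|\lesssim\lambda^{1/2}$.

It follows that the point of $V_\lambda$ nearest to any attainer passes the test in Step 2. Conversely, a point that passes the test has $g(x^*,v)\ge-2\lambda^{1/3}$. By (B4), it is at distance $\lesssim\lambda^{1/6}$ from an attainer. Distinct attainers are at distance $\gtrsim1$. Hence Step 2 selects exactly one point near each attainer, and no other point.

By (B3), $I_i$ is the active set at $v^i$. By (B2) and (C1), the matrices in Step 3 have full column rank, with least singular value $\gtrsim1$. The true multipliers leave residuals $\lesssim\lambda^{1/6}$, first in the system for $\hat u$ and then in the systems for the $\hat w^i$. Thus $\|z^0-z^*\|\lesssim\lambda^{1/6}$, and Theorem 3 applies when $C_0$ is large.

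For a convex function with values in $[-M,M]$ on the unit ball, the ellipsoid method (bisection if $n=1$) attains error $\lambda$ in $O(n^2\log(M/\lambda))$ steps. Each step uses one value, one subgradient and $O(n^2)$ operations [3, Section 2.2]. A value and a subgradient of $P_\lambda$ require at most $C\lambda^{-m}$ evaluations. So Steps 1–3 cost at most $\Theta^C$.

A Newton step uses at most $n+1$ evaluations and one linear system of order $n+(m+q+1)p\le Cn$. By (17), $\lceil\log_2\log_2(1/\varepsilon)\rceil$ steps suffice. Finally $g(x^k,\cdot)\le L\varepsilon$ on $V$, so (8) gives the last assertion. ∎

## 5. An Example and a Lower Bound

EXAMPLE 1. Let $n=1$, $f_0(x)=x$ and $g_0(x,v)=8x^2-4+\zeta(v)$, where $\|\zeta\|_{C^3}\le1$. Then (C2) and (C3) hold with $L=40$.

Let $\zeta$ be a nonnegative bump of height $D^3/C$, supported in a ball of radius $D$ in the interior of $V$, with a unique nondegenerate maximum. The unperturbed problem has $p=1$ and is $\kappa$-regular for some $\kappa>0$. Now move $v^1$ just outside the ball, keeping the other components of $z^*$. The columns of $H'$ belonging to $v^1$ vanish there, so (4) is not defined.

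Thus, without the perturbation, the radius of convergence can be arbitrarily small for fixed $n$ and $L$, even at regular solutions.

The same family gives a lower bound for all deterministic methods. The proof is the classical hidden bump argument; see [10]. The case $\sigma=0$ means no perturbation.

THEOREM 5. *Let (C1) hold, let $n=1$ and $L=40$, and let $\sigma\ge0$ and $\varepsilon>0$ be small. Suppose that a deterministic method uses at most $k$ evaluations. Suppose also that, for all $f_0,g_0$ satisfying (C2) and (C3), it returns a point within $\varepsilon$ of a solution of the perturbed problem with probability at least $2/3$. Then $k\ge(\sigma+\varepsilon)^{-m/3}/C$.*

*Proof.* There is a constant $C_1$ such that $|b|<1$ and $\|\xi\|_\infty\le C_1\sigma$ with probability at least $9/10$. On this event, the perturbed problem of Example 1 has the unique solution

$$x^*=-\Bigl(\bigl(4-\max_V(\zeta+\xi)\bigr)/8\Bigr)^{1/2}.\tag{18}$$

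Put $a=2C_1\sigma+40\varepsilon$. The interior of $V$ contains $M\ge a^{-m/3}/C$ disjoint closed balls, each supporting a bump of height $a$ and $C^3$ norm at most $1$.

Suppose that $k\le M/10$, and run the method with $\zeta=0$. Some ball is evaluated with probability at most $1/10$. Compare this run with the run for the bump in that ball, using the same $(b,\xi)$.

With probability at least $4/5$, the two runs give the same output and the maxima in (18) differ by at least $40\varepsilon$. The two solutions then differ by at least $40\varepsilon/16>2\varepsilon$. So the two failure probabilities have sum at least $4/5$, whereas each is at most $1/3$. This contradiction shows that $k>M/10$. ∎

With $\sigma=0$, Theorem 5 shows that no bound logarithmic in $1/\varepsilon$ holds for all unperturbed problems. With $\varepsilon\le\sigma$, it shows that the first term in Theorem 4 must contain a power of $1/\sigma$ with exponent at least $m/3$.

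## 6. Conclusion

For convex SIP problems satisfying (C1)–(C3) and perturbed as in Section 2, the local theorem of [11] becomes a global complexity bound. With high probability, regularity of the solution is a conclusion, the radius of quadratic convergence is inverse polynomial, and the number of attainers can be computed in polynomial time.

The result has limits. It concerns the solution of the perturbed problem, as is usual in smoothed analysis. Convexity in $x$ is essential to Lemma 2, so for nonconvex problems we have only Theorem 1. Step 1 of the proof of Theorem 2 uses that the field (5) is barely smoother than $C^3$, and we have not treated smoother fields. The exponent $C$ given by the proof grows very rapidly with $m$, so the mesh size in Theorem 4 is not a practical recommendation, and we report no numerical tests. It would be interesting to know whether an exponent linear in $m$ is possible.
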